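# A tree of isolated modes for every finite reversible Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be an irreducible, lazy, reversible Markov kernel on $N$ states. We show that for each $0<s<1/2$, the quadratic form of $(I-K)^s$ agrees on all functions with the energy of a single weighted tree of subsets, up to a factor $C_s(\log N)^{2s+o(1)}$. At $s=1/2$ the factor is polylogarithmic in $N$ and in the relaxation time. The threshold is sharp: for $1/2<s\le 1$ the factor can be polynomial in $N$. A factor of order $(\log N)^s$ is necessary in general. The subsets behave as isolated modes of the chain. Their masses and lifetimes determine Atchadé's $\zeta$-spectral gap for all $\zeta$ at once, up to a factor $(\log N)^{2+o(1)}$ and a constant factor in $\zeta$. They also give a two-sided estimate of the time-weighted $\chi^2$ error from every initial distribution.

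## 1. Introduction

Slow convergence of a Markov Chain Monte Carlo algorithm is usually explained by isolated modes. One pictures the state space as a system of wells containing smaller wells, each with a mass and an escape time. Atchadé [1] starts from the observation that a deep well of tiny mass ruins the spectral gap but hardly affects a well-initialized chain. Following the $s$-conductance of Lovász and Simonovits [10], he defines a $\zeta$-spectral gap that disregards such wells. He bounds it from below, extending the work of Madras and Randall [11], when a suitable restriction or mixture representation of the target is given.

This leaves open whether the picture is correct in general. Does every reversible chain have one nested family of wells that accounts for its behavior at all time scales and from all starting distributions? Such families are classical in low-temperature limits [4] and under hypotheses that separate the time scales [3]. A general chain in high dimension has no such separation. It may also have exponentially many slow eigenfunctions with overlapping supports.

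We show that the picture is correct for every finite reversible chain, up to logarithmic factors, provided that one works with a power $s\le 1/2$ of $L=I-K$. Theorem 1 constructs sets $W$, any two of them nested or disjoint, and weights $w_W$, such that

$$\langle f,L^sf\rangle_\pi\quad\text{is comparable to}\quad \min\Big\{\sum_W w_Wa_W^2:\ f=a_0+\sum_W a_W\mathbf 1_W\Big\}$$

for every function $f$. For fixed $s<1/2$ the comparison factor is $(\log N)^{2s+o(1)}$, whatever the transition probabilities. Taking a power leaves the eigenfunctions unchanged. In terms of the time scales of $K$ itself, the loss is $(\log N)^{2+o(1)}$. On $\{0,1\}^p$ this is $p^{2+o(1)}$, even when those time scales are exponential in $p$.

Several earlier results relate spectra to sets.

- Higher-order Cheeger inequalities [8], whose sharp dependence on $k$ is due to Li [9], find $k$ sets of small conductance from the $k$-th eigenvalue. Oveis Gharan and Trevisan [15] also control the conductance inside the sets.
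- Weak Cheeger inequalities [2] and the trimming theorem of [6] connect weak Poincaré inequalities with conductance outside small sets. Like the preceding results, they choose new sets at each threshold and lose a square in passing through conductance.
- Räcke [17] approximates all cuts and flows of a graph by one tree. The support-tree preconditioners derived from this tree [12] do not give a polylogarithmic spectral approximation in general, and the cycle shows that no tree can.
- On a Euclidean cube, the dyadic tree describes the Sobolev space $H^s$ for $0<s<1/2$ through the Haar basis [20]. Haar bases have also been used on graphs equipped with a given tree [5].

Theorem 1 is a spectral counterpart of Räcke's theorem. It can also be read as an extension of the Euclidean fact to arbitrary weighted graphs, with no doubling, curvature or eigengap assumption. To our knowledge no such spectral approximation was known.

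Section 2 states the tree theorem. Section 3 applies it to approximate spectral gaps and to convergence. Section 4 gives the lower bounds. The proofs are in Section 5.

## 2. Tree approximation of Markov kernels

Throughout, $\mathcal X$ is a set of $N\ge2$ points. The kernel $K$ is irreducible, reversible with respect to $\pi$, and lazy, meaning that $K(x,x)\ge1/2$. Thus $L=I-K$ has spectrum in $[0,1]$. Let $\gamma$ be its smallest positive eigenvalue. Inner products and unmarked norms are those of $L^2(\pi)$. We set

$$\mathcal E_s(f)=\langle f,L^sf\rangle,\qquad \mathcal E=\mathcal E_1,\qquad d=1+\log(4N).$$

The symbol $C$ denotes a universal constant, and $c_s,C_s$ denote positive constants depending only on $s$. Their values may change from line to line.

**Definition.** A *hierarchy* is a finite indexed family of nonempty sets $W\subseteq\mathcal X$, called *wells*, with weights $w_W>0$. Any two wells must be nested or disjoint, and their indicators together with the constants must span $\mathbb R^{\mathcal X}$. Its *tree form* is

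$$\mathcal T(f)=\min\Big\{\sum_W w_Wa_W^2:\ f=a_0+\sum_Wa_W\mathbf 1_W\Big\}.$$

A set may be repeated. Merging its copies by adding their reciprocal weights does not change $\mathcal T$, and leaves fewer than $2N$ wells.

To see the tree, order the wells by inclusion below a root, and give conductance $w_W$ to the edge above $W$. Place each state at the lowest well containing it, or at the root if there is none. Then $\mathcal T(f)$ is the least electrical energy of an extension of $f$ to this tree. Conversely, every finite weighted tree whose nodes include $\mathcal X$ defines a tree form.

We say that a hierarchy *approximates $L^s$ with distortion $D$* if

$$\mathcal E_s(f)\le\mathcal T(f)\le D\,\mathcal E_s(f)\qquad\text{for all } f:\mathcal X\to\mathbb R.\tag{2.1}$$

**Theorem 1.** *For each $s\in(0,1/2]$ there is a hierarchy, all of whose wells satisfy $\pi(W)\le1/2$, that approximates $L^s$ with distortion*

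$$D=\begin{cases}C_s\,d^{2s}(\log d)^7,& s<1/2,\\[2pt] C\,d\,\log^7(2/\gamma),& s=1/2.\end{cases}$$

*Proof.* See Sections 5.1–5.4. ∎

For example, the lazy simple random walk on a connected graph has $1/\gamma=O(N^3)$. The square root of its Laplacian is therefore within a factor $O(\log^8N)$ of a tree form. In general, by the min–max principle, the eigenvalues of $\mathcal T$ approximate all those of $L^s$ within the factor $D$.

Define the *lifetime* of a well by

$$t_W=\big(\pi(W)/w_W\big)^{1/s}.$$

We have $1-(1-\lambda)^n\le(n\lambda)^s$ for $\lambda\in[0,1]$, and $\mathcal E_s(\mathbf 1_W)\le w_W$. Hence the original chain $(X_n)$, started from $\pi(\cdot\mid W)$, satisfies

$$\mathbb P(X_n\notin W)\le(n/t_W)^s\qquad\text{for all }n\ge1.$$

In this sense $W$ is an isolated mode on time scales below $t_W$.

We will also use the dual of (2.1). If $\pi(b)=0$, maximizing $2\langle b,f\rangle$ minus each of the three forms gives

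$$\sum_W\frac{\langle b,\mathbf 1_W\rangle^2}{w_W}\ \le\ \langle b,L^{-s}b\rangle\ \le\ D\sum_W\frac{\langle b,\mathbf 1_W\rangle^2}{w_W}.\tag{2.2}$$

## 3. Approximate spectral gaps and convergence

Fix $s\in(0,1/2)$, and take the hierarchy constructed in the proof of Theorem 1. With the supremum norm as reference norm, the $\zeta$-spectral gap of [1] is

$$\mathsf{SpecGap}_\zeta(K)=\inf\Big\{\frac{\mathcal E(f)}{\mathrm{Var}_\pi(f)-\zeta/2}:\ \|f\|_\infty=1,\ \mathrm{Var}_\pi(f)>\zeta\Big\},$$

where $\inf\emptyset=\infty$. Let

$$m(t)=\pi\Big(\bigcup_{W:\,t_W>t}W\Big)$$

be the mass held in wells that outlive $t$.

**Theorem 2.** *For all $t>0$ and $\zeta\in[0,1/2)$:*

1. *If $m(t)\le\zeta/8$, then $\mathsf{SpecGap}_\zeta(K)\ge \dfrac{c_s}{t\,d^2(\log d)^{7/s}}$.*
2. *If $m(t)>16\zeta$, then $\mathsf{SpecGap}_\zeta(K)\le C_s/t$.*

*Proof.* See Section 5.5. ∎

So to estimate the $\zeta$-spectral gap, one discards the longest-lived wells up to total mass of order $\zeta$ and inverts the largest remaining lifetime. The same wells serve for every $\zeta$, and no square of the lifetime is lost.

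The next result does not need a warm start. Write $\chi^2(\nu)=\|\mathrm d\nu/\mathrm d\pi-1\|^2$.

**Theorem 3.** *For a probability measure $\nu$ on $\mathcal X$, let*

$$S(\nu)=\sum_W t_W^s\,\frac{(\nu(W)-\pi(W))^2}{\pi(W)}.$$

*With $D$ as in Theorem 1,*

$$c_s\,S(\nu)\le\sum_{n\ge0}(n+1)^{s-1}\chi^2(\nu K^n)\le C_sD\,S(\nu).$$

*In particular $\chi^2(\nu K^n)\le C_sD\,S(\nu)\,(n+1)^{-s}$.*

*Proof.* See Section 5.6. ∎

Thus the masses that $\nu$ gives to fewer than $2N$ fixed sets determine its accumulated error, within a factor $C_sD$.

As an example, consider the spike-and-slab Gibbs sampler of [1] with $p$ regressors. Its inclusion indicators form an irreducible reversible chain on $\{0,1\}^p$. Theorems 1–3 apply to the lazy version of this chain with $d=O(p)$, for every design matrix and every response.

## 4. Limits of tree approximation

**Theorem 4.**

1. *Let $K$ be the lazy random walk on $\{-1,1\}^p$, and let $0<s\le1$. For all large $p$, every hierarchy approximating $L^s$ has distortion at least $p^s/1024$.*
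2. *Let $K$ be the lazy random walk on the cycle of length $N\ge30$, and let $1/2<s\le1$. Every hierarchy approximating $L^s$ has distortion at least $N^{2s-1}/C$.*

*Proof.* See Section 5.7. ∎

### 4.1. Discussion

For $s<1/2$, the worst-case distortion lies between $(\log N)^s$ and $(\log N)^{2s+o(1)}$, up to constants. We do not determine the exponent. We also do not know whether the dependence on $\gamma$ at $s=1/2$ is needed.

The results concern finite state spaces and are existence statements. The construction solves partitioning problems for which we give no efficient algorithm.

The proof uses the fact that $L^\sigma$, for $s<\sigma<1/2$, is again the Laplacian of a weighted graph. On this graph, the level sets of an eigenfunction with eigenvalue $\kappa$ have, on average, boundary of order $\kappa$ times their mass. The usual Cheeger argument would give only $\sqrt\kappa$. It therefore suffices to expand indicators of sets efficiently in wells.

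We construct the wells by minimizing boundary plus entropy, with a reward for covered mass. Charging cuts to entropy and trimming sets are familiar from expander decompositions [7, 18]. We also use heavy–light decomposition [19] and the summation over scales of multilevel approximation theory [14]. Two additional devices remove all dependence on the weights when $s<1/2$. We truncate the entropy, and we charge less for a boundary inherited from a coarser level than for a new one.

## 5. Proofs

In Sections 5.1–5.3 and in Proposition 9, fix $0<s<\sigma<1/2$ and put

$$\alpha=s/\sigma,\qquad \varepsilon=\min\{\alpha,\,1-\alpha,\,1-2\sigma\},\qquad\beta=\varepsilon/4.$$

For integers $i$, put

$$\kappa_i=2^i,\qquad \tau_i=2d\kappa_i,\qquad\theta_i=\tau_i/\beta.$$

Note that $d\kappa_i=\tau_{i-1}$. For $x\ne y$ define

$$q(x,y)=\frac{\sigma}{\Gamma(1-\sigma)}\int_0^\infty\pi(x)\,e^{-tL}(x,y)\,t^{-1-\sigma}\,\mathrm dt,\tag{5.1}$$

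and set $q(x,x)=0$. These weights are symmetric and nonnegative, and the integral formula for $\lambda^\sigma$ gives

$$\mathcal E_\sigma(f)=\tfrac12\sum_{x,y}q(x,y)(f(x)-f(y))^2.$$

Write $q(U,V)=\sum_{x\in U,y\in V}q(x,y)$ and $\partial U=q(U,U^c)$.

### 5.1. Construction of the wells

Define the truncated entropy

$$\Phi(W)=\sum_{x\in W}\pi(x)\log\min\Big\{\frac{\pi(W)}{\pi(x)},\,4N\Big\}.$$

It is nondecreasing in $W$. For disjoint $W$ and $Z$, with $W$ possibly empty,

$$\Phi(W\cup Z)\le\Phi(W)+d\,\pi(Z).\tag{5.2}$$

Indeed, the points of $Z$ contribute at most $\pi(Z)\log(4N)$. The contribution of $W$ grows by at most $\pi(W)\log(1+\pi(Z)/\pi(W))\le\pi(Z)$.

If $Z\subseteq W$ and $\pi(Z)\le\pi(W)/2$, then

$$\Phi(W)-\Phi(Z)-\Phi(W\setminus Z)\ge\pi(Z)/3.\tag{5.3}$$

To see this, note that the points of $Z$ with $\pi(x)\ge\pi(Z)/(2N)$ carry at least half of its mass. For each of them the logarithm drops by at least $\log2$ when $W$ is replaced by $Z$. No other term increases.

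We now build partitions of $\mathcal X$, whose parts we call *blocks*. Choose $i_0$ with $\kappa_{i_0-1}<\gamma^\sigma$, and let $\mathcal P_{i_0-1}=\{\mathcal X\}$. Given $\mathcal P_{i-1}$, choose in each block $P$ a family of disjoint nonempty subsets that minimizes $\sum_WJ(W)$, where

$$J(W)=q(W,P\setminus W)+\beta\,q(W,P^c)+\kappa_i\Phi(W)-\tau_i\pi(W).$$

The family may be empty and need not cover $P$. Its members are the *wells of level $i$* in $P$. Let $P'$ be the uncovered part of $P$. The partition $\mathcal P_i$ consists of all wells of level $i$ and all nonempty sets $P'$.

**Lemma 5.** *Let $P\in\mathcal P_{i-1}$. In (a), (b) and (d), let $W$ be a well of level $i$ in $P$.*

*(a) If $Z\subseteq W$ and $\pi(Z)\le\pi(W)/2$, then $\kappa_i\pi(Z)\le6\,q(Z,W\setminus Z)$.*

*(b) If $Z\subseteq W$, then $\beta\,q(Z,W^c)\le q(Z,W\setminus Z)+\tau_i\pi(Z)$. In particular $\partial W\le\theta_i\pi(W)$.*

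*(c) If $Z\subseteq P$ and $Z'=Z\cap P'$, then*

$$\tau_i\pi(Z')+q(Z',(P')^c)\le\tau_{i-1}\pi(Z)+(1+\beta)\,q(Z,P^c)+2\,q(Z,P\setminus Z).$$

*(d) If $Z\subseteq P\setminus W$, then*

$$q(Z,W)\le2\,q(Z,P\setminus(W\cup Z))+\beta\,q(Z,P^c)+\tau_{i-1}\pi(Z).$$

*Proof.* Splitting $W$ into $Z$ and $W\setminus Z$ increases the boundary terms by $2q(Z,W\setminus Z)$. Minimality and (5.3) give (a).

For $Y\subseteq V\subseteq P$, monotonicity of $\Phi$ gives

$$J(V\setminus Y)-J(V)\le q(Y,V\setminus Y)-q(Y,P\setminus V)-\beta q(Y,P^c)+\tau_i\pi(Y).\tag{5.4}$$

For $V=W$ and $Y=Z$ the left side is nonnegative. This proves (b).

For (c), remove $Z$ from all wells of level $i$ in $P$ and make it a new well. By (5.2), the new well costs at most

$$q(Z,P\setminus Z)+\beta q(Z,P^c)+\tau_{i-1}\pi(Z)-\tau_i\pi(Z).$$

Let $Z''=Z\setminus Z'$. By (5.4), the cost of the old wells changes by at most

$$q(Z'',P\setminus Z)-q(Z'',Z')-\beta q(Z'',P^c)+\tau_i\pi(Z'').$$

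The sum of these two quantities is nonnegative, so

$$\tau_i\pi(Z')+q(Z',Z'')\le\tau_{i-1}\pi(Z)+\beta q(Z',P^c)+q(Z,P\setminus Z)+q(Z'',P\setminus Z).$$

Now use $q(Z',(P')^c)\le q(Z',P^c)+q(Z',Z'')+q(Z',P\setminus Z)$.

For (d), move $Z$ into $W$. The cost of $W$ changes by at most

$$-q(Z,W)+q(Z,P\setminus(W\cup Z))+\beta q(Z,P^c)+\tau_{i-1}\pi(Z)-\tau_i\pi(Z).$$

By (5.4), the cost of the other wells changes by at most $q(Z,P\setminus(W\cup Z))+\tau_i\pi(Z)$. Again the sum is nonnegative. ∎

For large $i$, part (a) forces every well to be a singleton. Also no point $x$ is then uncovered, since adding $\{x\}$ would change the cost by at most $\partial\{x\}-\tau_i\pi(x)<0$. We stop at a level $i_1\ge0$ at which the wells are exactly the singletons.

Each well lies within a block of every earlier partition, so any two wells are nested or disjoint. Give a well $W$ of level $i$ the weight $\theta_i^\alpha\pi(W)$. Let $\mathcal T_0$ be the tree form of the resulting hierarchy.

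### 5.2. The boundary inherited from coarse levels

The next bound does not depend on the number of levels.

**Lemma 6.** *For $B\subseteq\mathcal X$ and $i_0\le j\le i_1$,*

$$\sum_{P\in\mathcal P_{j-1}}q(B\cap P,P^c)\le\frac C\beta\big(d\,\partial B+\tau_j\pi(B)\big).$$

*Proof.* Consider only wells of levels below $j$. They form a tree with root $\mathcal X$: the parent of a well is the latest well of an earlier level containing it, or the root if there is none. The children of a node are disjoint. Each block of $\mathcal P_{j-1}$ has the form

$$G^\circ=G\setminus\bigcup\{\text{children of }G\}$$

for a node $G$, and these sets are disjoint.

Call a well *heavy* if it has more than half as many points as its parent, and *light* otherwise. A node has at most one heavy child. A point belongs to at most $\log_2N$ light wells.

A well *separates* a pair of points if it contains exactly one of them. Let $U_1$ be the total $q$-weight of unordered pairs in $B$ separated by a light well. Let $U_2$ be the total weight of the other pairs in $B$ that lie in different blocks. The sum in the lemma is at most $\partial B+2U_1+2U_2$.

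Apply Lemma 5(b) with $Z=B\cap W$ to every light well $W$. Wells of one level are disjoint and $\sum_{i<j}\tau_i\le\tau_j$, so

$$\beta U_1\le(\log_2N)\,\partial B+\tau_j\pi(B).\tag{5.5}$$

Take a pair counted by $U_2$, and let $G$ be the lowest node containing both points. Neither point lies in a light child of $G$. Hence one of them, which we call the *inner* point, lies in the heavy child of $G$. The other lies in $G^\circ$.

For a heavy well $H$ with parent $G$, put $Z_H=B\cap G^\circ$. The sets $Z_H$ are disjoint, and

$$U_2\le\sum_Hq(Z_H,H).$$

Let $P_H\subseteq G$ be the block in which $H$ was created. Then $Z_H\subseteq P_H\setminus H$, so Lemma 5(d) applies. Its right side involves pairs $(y,z)$ with $y\in Z_H$ and $z\notin H\cup Z_H$, each with coefficient at most $2$. Over all $H$, each ordered pair occurs at most once. There are three cases.

- If $z\notin B$, the pair is counted by $\partial B$.
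- If $z\in B\cap G$, then $z$ lies in a light child of $G$, and the pair is counted by $U_1$.
- If $z\in B\setminus G$, the coefficient is $\beta$. The pair is counted by $U_1$, or it is counted by $U_2$ with $y$ as its inner point.

Therefore

$$U_2\le2\,\partial B+4U_1+\beta U_2+\tau_j\pi(B).$$

Since $\beta\le1/2$, this and (5.5) prove the lemma. ∎

### 5.3. Expanding sets and functions in wells

Let $V_i$ be the span of the indicators of the wells of level $i$.

**Lemma 7.** *For $B\subseteq\mathcal X$ and $i_0\le j\le i_1$, we can write $\mathbf 1_B=\sum_{i=j}^{i_1}u_i$, where $u_i\in V_i$ takes values in $\{-1,0,1\}$ and*

$$\pi(u_i\ne0)\le\frac C{\beta^2}\Big(\frac{1+\beta}2\Big)^{i-j}\Big(\pi(B)+\frac{\partial B}{\kappa_j}\Big).$$

*Proof.* Set $v_{j-1}=0$. For $i\ge j$, on each well $W$ of level $i$ let $v_i=1$ if $\pi(B\cap W)>\pi(W)/2$, and $v_i=0$ otherwise. Outside these wells let $v_i=v_{i-1}$.

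Then $v_i$ is constant on the blocks of $\mathcal P_i$, and $u_i=v_i-v_{i-1}$ belongs to $V_i$. Moreover $v_{i_1}=\mathbf 1_B$. Define

$$R_i=\{v_i\ne\mathbf 1_B\},\qquad\Psi_i=\tau_i\pi(R_i)+\sum_{P\in\mathcal P_i}q(R_i\cap P,P^c).$$

We bound the contributions to $\Psi_i$ of the two kinds of blocks.

In a well $W$ of level $i$, the set $Z=R_i\cap W$ equals $W\cap B$ or $W\setminus B$, and $\pi(Z)\le\pi(W)/2$. By Lemma 5(a) and (b),

$$\tau_i\pi(Z)+q(Z,W^c)\le\frac{Cd}\beta\,q(W\cap B,W\setminus B).$$

These contributions sum to at most $Cd\beta^{-1}\partial B$.

For $P\in\mathcal P_{i-1}$, the set $Z=R_{i-1}\cap P$ equals $P\cap B$ or $P\setminus B$, and $R_i\cap P'=Z\cap P'$. By Lemma 5(c), the uncovered blocks together contribute at most $(1+\beta)\Psi_{i-1}+2\partial B$. Hence

$$\Psi_i\le(1+\beta)\Psi_{i-1}+Cd\beta^{-1}\partial B.$$

Since $R_{j-1}=B$, Lemma 6 bounds $\Psi_{j-1}$. Iterating, we obtain

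$$\Psi_i\le C\beta^{-2}(1+\beta)^{i-j}\big(d\,\partial B+\tau_j\pi(B)\big),\qquad i\ge j-1.$$

Divide by $\tau_i=2^{i-j}\cdot2d\kappa_j$ and use $\{u_i\ne0\}\subseteq R_i\cup R_{i-1}$. ∎

**Lemma 8.** *Let $i_0\le j\le i_1$, and suppose that $\mathcal E(f)\le\kappa_j^{1/\sigma}\|f\|^2$. Then $f=\sum_{i=j}^{i_1}u_i$ with $u_i\in V_i$ and*

$$\|u_i\|^2\le C\varepsilon^{-3}\Big(\frac{1+\beta}2\Big)^{i-j}\|f\|^2.$$

*Proof.* Let $g$ be the positive or the negative part of $f$, and put $\lambda=\kappa_j^{1/\sigma}$. It suffices to expand $g$. We have $\|g\|\le\|f\|$ and $\mathcal E(g)\le\lambda\|f\|^2$.

Cauchy–Schwarz and $\langle g,(I-e^{-tL})g\rangle\le t\mathcal E(g)$, together with the bound $|g(x)^2-g(y)^2|\le g(x)^2+g(y)^2$, give

$$\tfrac12\sum_{x,y}\pi(x)e^{-tL}(x,y)\,|g(x)^2-g(y)^2|\le\min\{1,\sqrt{2\lambda t}\}\,\|f\|^2.$$

Let $B_r=\{g>r\}$. Integrating as in (5.1) and using $\Gamma(1-\sigma)\ge1$, we get

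$$\int_0^\infty2r\,\partial B_r\,\mathrm dr=\tfrac12\sum_{x,y}q(x,y)|g(x)^2-g(y)^2|\le\frac{(2\lambda)^\sigma}{1-2\sigma}\|f\|^2\le\frac{2\kappa_j}\varepsilon\|f\|^2.\tag{5.6}$$

This is the step that needs $\sigma<1/2$.

Write $\mathbf 1_{B_r}=\sum_iu_{i,r}$ by Lemma 7, and set $u_i=\int_0^{\max g}u_{i,r}\,\mathrm dr$. Then $u_i\in V_i$ and $g=\sum_iu_i$. A subset $I$ of $(0,\infty)$ with Lebesgue measure $|I|$ satisfies $|I|^2\le\int_I2r\,\mathrm dr$. Applying this to $I=\{r:u_{i,r}(x)\ne0\}$ for each $x$ gives

$$\|u_i\|^2\le\int_0^{\max g}2r\,\pi(u_{i,r}\ne0)\,\mathrm dr.$$

Conclude by Lemma 7, (5.6), and $\int_0^\infty2r\,\pi(B_r)\,\mathrm dr=\|g\|^2$. ∎

### 5.4. Proof of Theorem 1

**Proposition 9.** *For every $f$,*

$$\mathcal E_s(f)\le C\varepsilon^{-1}\mathcal T_0(f)\qquad\text{and}\qquad\mathcal T_0(f)\le C\varepsilon^{-6}d^\alpha\,\mathcal E_s(f).$$

*Proof.* Let $f=a_0+\sum_iu_i$ be any expansion in wells, where $u_i=\sum_{W\text{ of level }i}a_W\mathbf 1_W$. Its cost is $\sum_i\theta_i^\alpha\|u_i\|^2$. By disjointness and Lemma 5(b),

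$$\mathcal E_\sigma(u_i)\le2\sum_{W\text{ of level }i}a_W^2\,\partial W\le2\theta_i\|u_i\|^2.$$

Let $\varphi$ be a unit eigenfunction of $L^\sigma$ with eigenvalue $\mu>0$. By Cauchy–Schwarz,

$$\mu^\alpha\langle f,\varphi\rangle^2\le\Big(\sum_i\frac{(\mu/\theta_i)^\alpha}{1+\mu/\theta_i}\Big)\sum_i\theta_i^\alpha\Big(1+\frac\mu{\theta_i}\Big)\langle u_i,\varphi\rangle^2.$$

Because $\theta_{i+1}=2\theta_i$, the first factor is at most $C/\alpha+C/(1-\alpha)\le C/\varepsilon$. Summing over an eigenbasis gives $\mathcal E_s(f)\le C\varepsilon^{-1}\sum_i\theta_i^\alpha\|u_i\|^2$. This proves the first inequality.

For the second, write $f=\pi(f)+\sum_{j=i_0}^0f_j$, where $f_j$ is the component of $f$ in the eigenspaces of $L^\sigma$ with eigenvalues in $(\kappa_{j-1},\kappa_j]$. Lemma 8 gives $f_j=\sum_{i\ge j}u_{ij}$ with $u_{ij}\in V_i$. Since

$$(1+\beta)2^{\alpha-1}\le e^{\varepsilon/4-\varepsilon\log2}\le e^{-\varepsilon/3},$$

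we have

$$\theta_i^{\alpha/2}\|u_{ij}\|\le C\varepsilon^{-3/2}e^{-\varepsilon(i-j)/6}\,\theta_j^{\alpha/2}\|f_j\|.$$

Young's convolution inequality yields

$$\mathcal T_0(f)\le\sum_i\theta_i^\alpha\Big\|\sum_{j\le i}u_{ij}\Big\|^2\le C\varepsilon^{-5}\sum_j\theta_j^\alpha\|f_j\|^2.$$

Finally, $\theta_j^\alpha\le C\varepsilon^{-1}d^\alpha\kappa_{j-1}^\alpha$ and $\sum_j\kappa_{j-1}^\alpha\|f_j\|^2\le\mathcal E_s(f)$. ∎

Multiply all weights by the factor $C\varepsilon^{-1}$ from the first inequality. Delete any well equal to $\mathcal X$. Replace each other well of mass above $1/2$ by its complement, keeping its weight.

The last two operations do not change the tree form. The complemented wells formed a chain under inclusion, and each other well lies inside or is disjoint from each of them. The new family is thus a hierarchy with wells of mass at most $1/2$, and it approximates $L^s$ with distortion

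$$C\varepsilon^{-7}d^{s/\sigma}.\tag{5.7}$$

*The case $s<1/2$.* Take $\sigma=1/2-\delta$, where $\delta=\min\{(1-2s)/4,\,1/\log d\}$. Then $\varepsilon\ge\min\{2s,2\delta\}\ge c_s/\log d$. Also $s/\sigma-2s=2\delta\alpha\le2/\log d$. So (5.7) is at most $C_sd^{2s}(\log d)^7$.

*The case $s=1/2$.* Let $\ell=4+\log(1/\gamma)$. Apply (5.7) with $s'=1/2-1/\ell$ in place of $s$, and with $\sigma=1/2-1/(2\ell)$. Then $\varepsilon\ge1/\ell$. On $[\gamma,1]$ we have $\lambda^{1/2}\le\lambda^{s'}\le e\lambda^{1/2}$. The same hierarchy therefore approximates $L^{1/2}$ with distortion $C\ell^7d$. ∎

### 5.5. Proof of Theorem 2

We first show that for any coefficients $a_W$,

$$\Big\|\sum_{t_W\le t}a_W\mathbf 1_W\Big\|^2\le C_st^s\sum_Ww_Wa_W^2.\tag{5.8}$$

Before taking complements, a well of level $i$ has weight $\omega_i$ times its mass. Here $\omega_{i+1}=2^\alpha\omega_i$ and $\alpha\ge2s$.

A well of level $i$ that was not complemented has $t_W^s=1/\omega_i$. Group these wells by level into functions $u_i$. Cauchy–Schwarz bounds the squared norm of their part of the sum by

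$$\Big(\sum_{i:\,1/\omega_i\le t^s}\omega_i^{-1}\Big)\sum_i\omega_i\|u_i\|^2\le C_st^s\sum_Ww_Wa_W^2.$$

Each level has at most one well $W_i$ obtained as a complement, and its weight lies in $[\omega_i/2,\omega_i]$. If $t_{W_i}\le t$, then $\pi(W_i)\le t^s\omega_i$. The squared norm of this part of the sum is therefore at most

$$t^s\sum_{i,l}|a_{W_i}a_{W_l}|\min\{\omega_i,\omega_l\}\le C_st^s\sum_i\omega_ia_{W_i}^2,$$

because $\min\{\omega_i,\omega_l\}=2^{-\alpha|i-l|/2}\sqrt{\omega_i\omega_l}$. This proves (5.8).

*Part 1.* Let $\|f\|_\infty=1$ and $\mathrm{Var}_\pi(f)>\zeta$. Take an optimal expansion of $f$ in wells. Outside a set of mass $m(t)$, the function $f-a_0$ equals the sum in (5.8). Replacing $a_0$ by the nearest point of $[-1,1]$ does not increase $|f-a_0|$. Hence

$$\mathrm{Var}_\pi(f)\le C_st^s\mathcal T(f)+4m(t).$$

The last term is at most $\mathrm{Var}_\pi(f)/2$. By (2.1) and Hölder's inequality,

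$$\mathcal T(f)\le D\,\mathcal E(f)^s\,\mathrm{Var}_\pi(f)^{1-s}.$$

Thus $\mathcal E(f)/\mathrm{Var}_\pi(f)\ge c_s/(tD^{1/s})$, which gives the claim.

*Part 2.* The maximal sets among the wells with $t_W>t$ are disjoint, have mass at most $1/2$ each, and have total mass $m(t)$. Some union $B$ of them therefore satisfies $m(t)/4\le\pi(B)\le1/2$. By (2.1), $\mathcal E_s(\mathbf 1_B)\le t^{-s}\pi(B)$.

Choose $r$ with $(2r/t)^s=1/4$, and let $f=e^{-rL}\mathbf 1_B$. Since $1-e^{-x}\le x^s$,

$$\mathrm{Var}_\pi(f)\ge\mathrm{Var}_\pi(\mathbf 1_B)-(2r)^s\mathcal E_s(\mathbf 1_B)\ge\pi(B)/4>\zeta.$$

Also $\mathcal E(f)\le\pi(B)/r$ and $\|f\|_\infty\le1$. The test function $f/\|f\|_\infty$ gives $\mathsf{SpecGap}_\zeta(K)\le8/r=C_s/t$. ∎

### 5.6. Proof of Theorem 3

For $\lambda\in(0,1]$,

$$c_s\lambda^{-s}\le\sum_{n\ge0}(n+1)^{s-1}(1-\lambda)^{2n}\le C_s\lambda^{-s}.$$

For the lower bound, keep the terms with $n\le1/(4\lambda)$. For the upper bound, compare with $1+\int_0^\infty r^{s-1}e^{-2\lambda r}\,\mathrm dr$.

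Put $b=\mathrm d\nu/\mathrm d\pi-1$. By reversibility, $\chi^2(\nu K^n)=\|K^nb\|^2$. The series in the theorem is therefore comparable to $\langle b,L^{-s}b\rangle$. Apply (2.2), noting that $\langle b,\mathbf 1_W\rangle=\nu(W)-\pi(W)$. The last assertion follows because $\chi^2(\nu K^n)$ is nonincreasing and $\sum_{l=0}^n(l+1)^{s-1}\ge(n+1)^s$. ∎

### 5.7. Proof of Theorem 4

We use the weighted tree described in Section 2.

*Part 1.* Here $L$ has eigenvalue $l/p$ on monomials of degree $l$. Put $\delta=e^{-p/16}$. Let $g$ be supported on a set of mass at most $\delta$, and let $h$ be its component of degree at most $p/64$.

Bonami's inequality [13, Chapter 9] says that a polynomial of degree at most $l$ has $L^4$ norm at most $3^{l/2}$ times its $L^2$ norm. With $\|h\|^2=\langle g,h\rangle\le\delta^{1/4}\|g\|\,\|h\|_4$, it gives

$$\|h\|^2\le3^{p/64}\delta^{1/2}\|g\|^2\le\|g\|^2/2$$

for large $p$. Hence

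$$\mathcal E_s(g)\ge\|g\|^2/128.\tag{5.9}$$

Extend each coordinate function to the tree with least energy. We obtain a map $F$ from the nodes to $\mathbb R^p$, with $F(x)=x$ on $\mathcal X$ and total energy at most $Dp^{1-s}$.

There is a nonempty set $\Sigma$ of at most $1/\delta$ nodes whose removal leaves components of mass at most $\delta$. To find it, repeatedly select a lowest node whose remaining subtree has mass above $\delta$, and delete that subtree.

Let $G(v)=\mathrm{dist}(F(v),F(\Sigma))$. This function vanishes on $\Sigma$, and its energy is at most that of $F$. Its energy is also the sum of the energies of $G\mathbf 1_U$ over the components $U$. Applying (2.1) and (5.9) to each of these functions gives

$$Dp^{1-s}\ge\frac1{128}\sum_x\pi(x)G(x)^2.$$

For $z\in\mathbb R^p$, the quantity $|x-z|^2$ is at least the Hamming distance from $x$ to a sign vector of $z$. By Hoeffding's inequality and a union bound, $\pi(G^2\le p/4)\le e^{p/16-p/8}\le1/2$ for large $p$. The last sum is thus at least $p/8$, and $D\ge p^s/1024$.

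*Part 2.* We use the obstruction to embedding a cycle in a tree, in the manner of [16]. For states $x,y$ take $b=N(\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}})$ in (2.2). This gives

$$\rho(x,y)\le R(x,y)\le D\rho(x,y).$$

Here $\rho$ is the tree distance with edge lengths $1/w_W$. If $z$ is the $N$-th root of unity of smallest positive argument, then

$$R(x,y)=\sum_{k=1}^{N-1}|z^{kx}-z^{ky}|^2\Big(\frac{|1-z^k|^2}4\Big)^{-s}.$$

Neighboring states satisfy $R(x,y)\le4N$. If the cyclic distance is at least $N/10$, the term $k=1$ gives $R(x,y)\ge N^{2s}/C$.

Choose three states that divide the cycle into closed arcs of length at least $\lfloor N/3\rfloor$. Let $v$ be their median in the tree. For each arc, $v$ lies on the tree path between its endpoints, and so on the tree path between two consecutive states of that arc. Each arc therefore contains a state within $\rho$-distance $4N$ of $v$.

Two of these three states are at cyclic distance at least $N/10$. Otherwise an arc of length less than $N/5$ would meet all three arcs. For these two states, $N^{2s}/C\le R\le8ND$. ∎
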